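# Oracle Volume for Conformal Nonparametric Bayes: Universal Optimality and Nearly Parametric Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal nonparametric Bayes (CNB) ranks observations by the posterior predictive density of a Dirichlet process mixture. Its existing optimality theorem assumes that this density converges locally uniformly, and gives no rate. We prove three stronger results for mixtures of Gaussian regressions. (i) With leave-one-out scores, the excess expected length of the full conformal set is at most a constant times the $L^1$ risk of the predictive density plus $n^{-1/2}$, whether or not the model is correct. (ii) With one fixed Gaussian process base measure, this set and the split CNB set are asymptotically optimal for every law with a conditional density and a response moment of some positive order. Without a moment condition, no distribution-free method has this property. (iii) For compactly supported mixing distributions, under design and margin conditions, the original full CNB set has excess length $(\log n)^r/n$. This is minimax up to the logarithm.

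## 1 Introduction

Given i.i.d. observations $Z_i=(X_i,Y_i)$, $i\le n$, conformal prediction returns a set that contains $Y_{n+1}$ with probability at least $1-\alpha$ (Vovk et al., 2005). The conformity score determines how long the set is. Hoff (2023) showed that posterior predictive scores minimize the expected length averaged over the prior. This leaves open how the set behaves under one fixed, unknown law.

The CNB paper (Anonymous, n.d.) approaches the question with a Dirichlet process (DP) mixture. Its Theorem 2 states that the expected lengths of the full and split CNB sets approach that of an oracle. The proof assumes Kullback–Leibler (KL) support, locally uniform convergence of the predictive density, and a bounded density for the oracle score near its threshold. It also confines candidate responses to a bounded range.

Two obstacles stand in the way of a sharper result. Full conformal prediction refits the posterior at each candidate, including candidates that the true law would never generate. Also, length is an unbounded loss, so rare samples can dominate its expectation.

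**Contributions:** We overcome these obstacles with inequalities for the DP posterior that hold for every dataset.

- Theorem 1 is a finite-sample oracle inequality on the whole real line. It needs no correct specification, stability or margin condition.
- Theorem 2 proves asymptotic optimality with none of the three assumptions above.
- Theorem 3 gives a nearly parametric rate for the original full CNB set, and a lower bound that matches up to logarithms.

Theorem 1 uses the leave-one-out score. For the original in-sample score, Theorem 3 holds on the whole line, but Theorem 2 is restricted to regions of finite measure where the true density is positive.

## 2 Preliminaries

### 2.1 Full conformal inference

Let $P$ be a law on $\mathcal X\times\mathbb R$, where $\mathcal X=[0,1]^d$. Its covariate marginal $P_X$ is arbitrary, so covariates in $\mathbb R^d$ can first be mapped injectively into the cube. We assume throughout that $Y$ has a conditional density $p(y\mid x)$, written $p(z)$ for $z=(x,y)$. Thus $p$ is the density of $P$ with respect to $\lambda=P_X\otimes\mathrm{Leb}$. We write $\|\cdot\|_1$ for the norm of $L^1(\lambda)$.

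We identify a prediction set with the set $\mathcal C$ of pairs it accepts. Its expected length is then $\mathbb E\lambda(\mathcal C)$, and its coverage is $\mathbb EP(\mathcal C)$.

Fix $\alpha\in(0,1)$ and put $N=n+1$. For a candidate $z$, compute scores $\sigma_1,\dots,\sigma_N$ symmetrically from $(Z_1,\dots,Z_n,z)$, and set

$$\mathcal C=\{z:\ \#\{i\le N:\sigma_i\le\sigma_N\}>\alpha N\}.\tag{1}$$

The coverage is at least $1-\alpha$. It is at most $1-\alpha+1/N$ if the scores of an i.i.d. sample are almost surely distinct (Vovk et al., 2005).

### 2.2 Dirichlet process mixture models

Let $\Pi$ be the law of $G\sim\mathrm{DP}(a,H)$, and let $p_G=\int f_\theta\,dG(\theta)$. For a dataset $D=(z_1,\dots,z_N)$, the marginal likelihood is

$$m(D)=\int\prod_ip_G(z_i)\,d\Pi=\frac1{a(a+1)\cdots(a+N-1)}\sum_{\pi}\prod_{S\in\pi}a(|S|-1)!\int\prod_{i\in S}f_\theta(z_i)\,dH,\tag{2}$$

where $\pi$ ranges over the partitions of $\{1,\dots,N\}$. The normalized summands give the posterior law of $\pi$. Given $\pi$, the block parameters $\theta_S$ are independent, with laws $H_S\propto\prod_{i\in S}f_\theta(z_i)\,H$. The predictive density is (Lo, 1984)

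$$\hat p_D(z)=\frac{m(D,z)}{m(D)}=\int f_\theta(z)\,d\hat G_D,\qquad \hat G_D=\mathbb E\Big[\frac{aH+\sum_{S\in\pi}|S|H_S}{a+N}\,\Big|\,D\Big].\tag{3}$$

We write $\hat p_n$ when $D=Z_{1:n}$.

### 2.3 Related works

The closest result is Theorem 2 of the CNB paper. Bhagwat et al. (2025) prove asymptotic optimality when one of finitely many candidate models is correct. Burnaev & Vovk (2014) analyze conformalized ridge regression, and Ashouritaklimi et al. (2026) design Bayesian scores that resist prior–data conflict. Fong & Holmes (2021) and Deliu & Liseo (2025) discuss in-sample and leave-one-out scores. As the latter explain, Hoff's theorem concerns the leave-one-out version.

Rates under smoothness and margin conditions are known for kernel scores (Lei et al., 2013; Lei & Wasserman, 2014). Izbicki et al. (2022) and Ohn (2026) study split highest-density sets, and Ohn obtains minimax rates over Hölder classes relative to the conditional oracle. We know of no earlier length rate for full conformal Bayes with a DP mixture.

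The usual consistency theorems for DP mixtures assume KL support (Ghosal et al., 1999; Tokdar, 2006; Canale & De Blasi, 2017; arXiv:2612.37389). They do not control scores at the training points or at arbitrary candidates, so we prove the statements we need directly.

### 2.4 Problem setup

Define the optimal length and the excess length by

$$V^*=\inf\{\lambda(A):P(A)\ge1-\alpha\},\qquad \Delta(\mathcal C)=\mathbb E\lambda(\mathcal C)-V^*.$$

Let $t\in(0,\infty)$ be the smallest $\alpha$-quantile of $p(Z)$. Since $P$ has no atoms, there is a set $A^*$ with $\{p>t\}\subset A^*\subset\{p\ge t\}$ and $P(A^*)=1-\alpha$. Integrating $t-p$ over $A$ and over $A^*$ gives the excess-mass identity (cf. Polonik, 1995; Ohn, 2026)

$$t\{\lambda(A)-\lambda(A^*)\}=\mathcal E(A)+P(A)-(1-\alpha),\qquad \mathcal E(A)=\int_{A\triangle A^*}|p-t|\,d\lambda.\tag{4}$$

Hence $V^*=\lambda(A^*)$, and $\Delta\ge0$ for every procedure with coverage at least $1-\alpha$. In particular, an upper bound on $\Delta$ also bounds the excess over the oracle conformal Bayes set of the CNB paper.

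## 3 The CNB Prediction Sets

### 3.1 Full and split constructions

For $D=(Z_1,\dots,Z_n,z)$, consider the scores

$$\sigma_i^{\rm in}=\hat p_D(z_i),\qquad \sigma_i^{\rm loo}=\hat p_{D\setminus i}(z_i).$$

Through (1) they define $\mathcal C_n^{\rm in}$, which is the original full CNB set, and its leave-one-out version $\mathcal C_n^{\rm loo}$. The Cauchy–Schwarz inequality gives

$$\sigma_i^{\rm in}=\frac{\mathbb E[p_G(z_i)^2\mid D\setminus i]}{\mathbb E[p_G(z_i)\mid D\setminus i]}\ge\sigma_i^{\rm loo}.\tag{5}$$

The split CNB set $\mathcal C^{\rm split}$ fits the predictive density on $n_{\rm tr}$ observations. It then applies (1), with this fixed score, to $n_{\rm cal}$ further observations.

### 3.2 The choice of kernel and base measure

We use the regression kernel of the CNB paper,

$$f_\theta(z)=s^{-1}\phi\big((y-g(x))/s\big),\qquad\theta=(g,s),$$

where $\phi$ is the standard normal density. Under $H$, the variance $s^2$ is inverse-gamma$(a_0,b_0)$ and is independent of $g\sim\Gamma$. Here $\Gamma$ is a centered Gaussian measure on $C(\mathcal X)$ whose paths almost surely extend to entire functions on $\mathbb C^d$. Its reproducing kernel Hilbert space is denoted by $\mathbb H$.

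This covers linear and polynomial regression with Gaussian coefficients. It also covers the radial basis function (RBF) process, with covariance $\tau^2e^{-|x-x'|^2/(2\ell^2)}$. All hyperparameters are arbitrary positive numbers that do not depend on $n$.

## 4 Theoretical Results

We first bound the excess length by an ordinary out-of-sample risk.

**Theorem 1 (Oracle inequality).** *Let $\kappa,\mu>0$. There are $C$ and $n_0$, depending only on the prior, $\alpha$, $\kappa$ and $\mu$, such that for every $P$ with $\mathbb E|Y|^\kappa\le\mu$ and every $n\ge n_0$,*

$$0\le\Delta(\mathcal C_n^{\rm loo})\le C\big(\mathbb E\|\hat p_n-p\|_1+n^{-1/2}\big).$$

The key is Lemma 6, which bounds the sum of the reciprocal leave-one-out scores in any dataset. It follows that no candidate, however extreme, can push the conformal threshold toward zero.

Let $\mathcal M$ be the $L^1(\lambda)$-closure of the finite mixtures of kernels $f_\theta$ with $\theta\in\operatorname{supp}H$. By Pinsker's inequality, $\mathcal M$ contains the KL support of the prior.

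**Theorem 2 (Universal optimality).** *For the RBF prior, $\mathcal M$ contains every conditional density. For any prior of Section 3.2 and any $p\in\mathcal M$, the following hold.*

*(a) If $\mathbb E|Y|^\kappa<\infty$ for some $\kappa>0$, then $\Delta(\mathcal C_n^{\rm loo})\to0$. Moreover, $\Delta(\mathcal C^{\rm split})\to0$ as $n_{\rm tr},n_{\rm cal}\to\infty$ at any relative speed.*

*(b) If $\lambda(B)<\infty$ and $\{p\ge t\}\subset B\subset\{p>0\}$, then $\mathbb E\lambda(\mathcal C_n^{\rm in}\cap B)\to V^*$.*

*The moment condition in (a) cannot be replaced by logarithmic moments. There is a law with all moments of $\log(1+|Y|)$ finite under which every procedure with distribution-free coverage $1-\alpha$ has infinite expected length for every $n$.*

The density in Theorem 2 may be unbounded, discontinuous, of infinite entropy, or flat at the level $t$. Part (b) covers a positive density together with a bounded candidate range that contains $\{p\ge t\}$. Positivity is among the usual sufficient conditions for KL support (Tokdar, 2006; Canale & De Blasi, 2017).

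We now turn to rates. For $L\ge1$ and $\gamma\in[0,1]$, let $\mathcal P(L,\gamma)$ be the class of laws such that:

1. $P_X\ge L^{-1}\mathrm{Leb}$ on $\mathcal X$;
2. $p=p_{G_0}$ for a probability measure $G_0$ on $\{\|g\|_{\mathbb H}\le L,\ 1/L\le s\le L\}$;
3. $P(|p-t|\le u)\le Lu^\gamma$ for all $u>0$.

The measure $G_0$ need not be discrete. Condition 3 is vacuous for $\gamma=0$. For $\gamma=1$ and large $L$, it follows from a bounded score density near the threshold, as assumed in the CNB paper.

**Theorem 3 (Minimax rate of full CNB).** *There is $r=r(d)$ such that, for $\mathcal C_n=\mathcal C_n^{\rm in}$ or $\mathcal C_n^{\rm loo}$ and all $n\ge n_0$,*

$$\sup_{P\in\mathcal P(L,\gamma)}\Delta(\mathcal C_n)\le C\Big(\frac{\log^rn}{n}\Big)^{(1+\gamma)/2},$$

*where $C$ and $n_0$ depend only on the prior, $\alpha$ and $L$. Conversely, if $L\ge L_0(\alpha)$, every procedure with coverage at least $1-\alpha$ on $\mathcal P(L,1)$ satisfies $\sup_{\mathcal P(L,1)}\Delta\ge c(\alpha)/n$, with $c(\alpha)>0$.*

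Thus, for $\gamma=1$, learning an infinite-dimensional mixing distribution while keeping distribution-free coverage costs only a logarithmic factor over the parametric rate.

## 5 Discussion

With the RBF prior, the single procedure $\mathcal C_n^{\rm loo}$ has three properties. It is always valid, it is asymptotically optimal for every conditional density with a fractional moment, and it is nearly minimax on $\mathcal P(L,1)$. The original score attains the same rate.

We have not determined whether Theorem 2(a) holds for the original score. There a candidate raises its own score, and exchangeability gives no control of this effect where $p=0$. Our results also concern the exact posterior. They do not cover Monte Carlo error, or the joint Gaussian and neural network kernels suggested in the CNB paper.

## References

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Manuscript under review, n.d.

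K. Ashouritaklimi, S. Cortinovis, and F. Caron. Robust Bayes-assisted conformal prediction. arXiv:2607.04236, 2026.

P. Bhagwat, L. Kong, and B. Jiang. CBMA: Improving conformal prediction through Bayesian model averaging. *ICLR*, 2025.

E. Burnaev and V. Vovk. Efficiency of conformalized ridge regression. *COLT*, 2014.

A. Canale and P. De Blasi. Posterior asymptotics of nonparametric location-scale mixtures for multivariate density estimation. *Bernoulli*, 23, 2017.

N. Deliu and B. Liseo. The interplay between Bayesian inference and conformal prediction. arXiv:2510.26930, 2025.

E. Fong and C. Holmes. Conformal Bayesian computation. *NeurIPS*, 2021.

S. Ghosal, J. K. Ghosh, and R. V. Ramamoorthi. Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.*, 27, 1999.

S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29, 2001.

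E. Giné and R. Nickl. Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.*, 39, 2011.

E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge, 2016.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 29, 2023.

R. Izbicki, G. Shimizu, and R. Stern. CD-split and HPD-split: Efficient conformal regions in high dimensions. *JMLR*, 23, 2022.

J. Lei, J. Robins, and L. Wasserman. Distribution-free prediction sets. *JASA*, 108, 2013.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 76, 2014.

A. Lo. On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.*, 12, 1984.

A. Norets. Approximation of conditional densities by smooth mixtures of regressions. *Ann. Statist.*, 38, 2010.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. arXiv:2611.11909, 2026.

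W. Polonik. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Ann. Statist.*, 23, 1995.

*Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support*. arXiv:2612.37389, 2026.

J. Sethuraman. A constructive definition of Dirichlet priors. *Statist. Sinica*, 4, 1994.

S. Tokdar. Posterior consistency of Dirichlet location-scale mixture of normals in density estimation and regression. *Sankhyā*, 68, 2006.

S. van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. *J. Nonparametr. Stat.*, 6, 1996.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

## A Additional Definitions and Results

Positive constants $c,C$ may change from line to line. Put $\beta=1+2a_0$. The standard Gaussian and empirical process inequalities used below are in Giné & Nickl (2016).

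### A.1 Properties of the prior

We have $f_\theta(z)\le\min\{1/s,\ 1/|y-g(x)|\}$. The derivatives of $f_\theta(z)$ in $y$, $g(x)$ and $s$ are bounded in absolute value by $s^{-2}$. Define

$$|g|_*=\sup_{k\ge0}e^k\inf_{\deg Q<k}\|g-Q\|_\infty,$$

where $Q$ is a polynomial and the term $k=0$ is $\|g\|_\infty$. This norm is finite for entire functions, so Fernique's theorem gives $\int e^{c|g|_*^2}d\Gamma<\infty$.

The norm $|\cdot|_*$ is a supremum of continuous linear functionals $\Lambda$. Each satisfies $|\Lambda g_0|\le\|g_0\|_{\mathbb H}\|\Lambda\|_{L^2(\Gamma)}$. Hence $|g_0|_*\le C\|g_0\|_{\mathbb H}$ for $g_0\in\mathbb H$.

For $0<\varepsilon\le M$, approximate by polynomials of degree less than $k=\lceil\log(2M/\varepsilon)\rceil$. They form a space of dimension at most $k^d$, so a volume argument shows that

$$\{|g|_*\le M\}\text{ has a sup-norm }\varepsilon\text{-net of size at most }\exp\{C\log^{d+1}(2M/\varepsilon)\}.\tag{6}$$

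Fix $M\ge1$ with $\Gamma(|g|_*\le M)\ge1/2$. Some ball of the net has mass at least half the reciprocal of (6). By Anderson's inequality, so does the centered ball. The Cameron–Martin inequality then gives, for $g_0\in\mathbb H$ and $\varepsilon\le1$,

$$\Gamma(\|g-g_0\|_\infty\le\varepsilon)\ge e^{-\|g_0\|_{\mathbb H}^2/2}\,\Gamma(\|g\|_\infty\le\varepsilon)\ge\exp\{-\|g_0\|_{\mathbb H}^2/2-C\log^{d+1}(2/\varepsilon)\}.\tag{7}$$

### A.2 Bounds for arbitrary datasets

**Lemma 4.** *Let $D$ have at most $N$ points, with $N\ge2$.*

*(i) We have $\hat G_D(|g|_*>u)\le\exp(CN\log N-cu^2)$. Under $\hat G_D$, the precision $s^{-2}$ is stochastically at most a gamma variable with shape $a_0+N/2$ and rate $b_0$.*

*(ii) We have $\hat p_D(z)\ge cN^{-1}(1+|y|)^{-\beta}$. For large $N$, also $\hat p_D(z)\le3/|y|$ whenever $|y|\ge N$.*

*Proof.* By (3), it suffices to prove (i) for each $H_S$, including $H_\emptyset=H$. Put $k=|S|$, $\nu=a_0+k/2$ and $T(g)=2b_0+\sum_{i\in S}(y_i-g(x_i))^2$. Given $g$, the precision is gamma with shape $\nu$ and rate $T(g)/2\ge b_0$. The law of $g$ is proportional to $T(g)^{-\nu}\Gamma(dg)$.

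Whatever the responses are,

$$B^{-1}\le T(g)/T(0)\le B,\qquad B=2+k\|g\|_\infty^2/b_0.\tag{8}$$

By Jensen's inequality, the density of $g$ with respect to $\Gamma$ is therefore at most $B^\nu(\int B\,d\Gamma)^\nu$. Gaussian moment bounds show that its $L^2(\Gamma)$ norm is at most $e^{CN\log N}$. Cauchy–Schwarz and Fernique's theorem give (i).

For fixed $k$, (8) also gives

$$\int\prod_{i\in S}f_\theta(z_i)\,dH=c_k\int T(g)^{-\nu}d\Gamma\asymp\Big(1+\sum_{i\in S}y_i^2\Big)^{-a_0-k/2}.\tag{9}$$

The case $k=1$ and the term $aH$ in (3) prove the lower bound in (ii). For the upper bound, components with $\|g\|_\infty\le|y|/2$ contribute at most $2/|y|$. By (i) and Cauchy–Schwarz, the others contribute at most $C\sqrt N\exp(CN\log N-cy^2)\le1/|y|$. ∎

**Lemma 5.** *In each of the three constructions, the scores of an i.i.d. sample are almost surely distinct.*

*Proof.* The integrand $T(g)^{-\nu}$ in (9) is holomorphic in the responses, and uniformly bounded, on $\{\sum_i(\operatorname{Im}y_i)^2<b_0\}$. Hence $m$ is real-analytic in the responses. Each $\hat p_D(x,\cdot)$ is thus an analytic probability density, and its level sets are Lebesgue-null. This settles the split case.

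A leave-one-out tie between $i$ and $j$ means $m(D\setminus i)=m(D\setminus j)$. Equivalently, $\hat p_{D\setminus\{i,j\}}(z_i)=\hat p_{D\setminus\{i,j\}}(z_j)$, which has probability zero.

An in-sample tie means $m(D,z_i)=m(D,z_j)$. Let $y_i\to\infty$ with everything else fixed. By (2) and (9), the right side is at least $cy_i^{-\beta}$, while the left side is $O(y_i^{-\beta-1}+y_i^{-2\beta})$. The difference is therefore a nonzero analytic function of $y_i$, and it vanishes only on a null set. ∎

**Lemma 6 (Reciprocal scores).** *There is $C$, depending only on the prior, such that for every $N$, every dataset of size $N$ and every $R\ge1$,*

$$\sum_{i:\,|y_i|\le R}\frac1{\sigma_i^{\rm loo}}\le CNR^\beta.$$

*Proof.* Let $I=\{i:|y_i|\le R\}$. For $k\ge1$, put

$$\Theta_k=\Big\{\|g\|_\infty\le\frac1{4k},\ R\le s\le R\Big(1+\frac1{4k}\Big)\Big\},\qquad h_k=H(\Theta_k).$$

The prior density of $s$ is of order $R^{-\beta}$ on $[R,2R]$. With (7), this gives, uniformly in $R$,

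$$h_1\ge cR^{-2a_0},\qquad h_1/h_k\le\exp\{C\log^{d+1}(2k)\}.\tag{10}$$

Let $f_0$ be the $\mathcal N(0,R^2)$ density. For $\theta\in\Theta_k$ and $i\in I$, we have $|(y_i-g(x_i))/s-y_i/R|\le1/(2k)$. It follows that $|\log(f_\theta(z_i)/f_0(y_i))|\le1/k$.

Call a block $S$ *marked* if $S\subset I$ and $\theta_S\in\Theta_{|S|}$. By (2), the posterior probability of a partition together with its marks is proportional to a product of block weights. A marked block of size $k$ has weight within a factor $e$ of

$$a\,(k-1)!\,h_k\prod_{i\in S}f_0(y_i).$$

Let $K_k$ count the marked blocks of size $k$. Put $u_k=\mathbb E[K_k\mid D]$ and $U=\max_{k\le N}u_k/k<\infty$. We show that $U$ is bounded by a constant.

On the event $K_k=j\ge2$, merge these $j$ blocks into one marked block of size $jk$, leaving the other blocks unchanged. Each resulting configuration has at most $K_{jk}\,(jk)!/(j!\,k!^j)$ preimages, where $K_{jk}$ is evaluated after the merge. Comparing weights gives

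$$\Pr(K_k=j\mid D)\le\frac{\{ea(k-1)!\,h_k\}^j}{e^{-1}a\,(jk-1)!\,h_{jk}}\cdot\frac{(jk)!}{j!\,k!^j}\,u_{jk}=\frac{e\,jk}{a\,h_{jk}}\Big(\frac{eah_k}k\Big)^j\frac{u_{jk}}{j!}.$$

Suppose $j>k$. Then $jk\le j^2$, $u_{jk}\le Uj^2$ and $h_k^j\le h_1$. By (10), the last display is at most $UC^j/j!$.

Choose an integer $j_0\ge1$ with $\sum_{j>j_0}jC^j/j!\le1/2$. Splitting the expectation at $j_0k$ gives $u_k\le j_0k+U/2$ for every $k$. Hence $U\le j_0+U/2$, and so $u_1\le2j_0$.

Finally, summing (2) over the partitions in which $i$ is a marked singleton gives

$$u_1=\frac a{a+N-1}\sum_{i\in I}\frac{\int_{\Theta_1}f_\theta(z_i)\,dH}{\sigma_i^{\rm loo}}\ge\frac{c}{NR^\beta}\sum_{i\in I}\frac1{\sigma_i^{\rm loo}}.\qquad∎$$

**A lower bound on accepted scores.** Let $\hat R$ be the smallest $R\ge1$ exceeded by at most $\alpha n/2$ of $|Y_1|,\dots,|Y_n|$. Suppose $N\ge4/\alpha$ and a candidate is accepted. Then at least $\alpha N/4$ observations satisfy both $|Y_i|\le\hat R$ and $\sigma_i\le\sigma_N$. By Lemma 6 and (5), for either full conformal score,

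$$z\in\mathcal C_n\quad\Longrightarrow\quad\sigma_N\ge(C_1\hat R^\beta)^{-1}.\tag{11}$$

If $\mathbb E|Y|^\kappa\le\mu$, a union bound gives $\Pr(\hat R>R)\le2^n(\mu R^{-\kappa})^{\alpha n/2}$. Choose $R_0\ge1$ with $2(\mu R_0^{-\kappa})^{\alpha/2}\le e^{-1}$. Integrating the tail gives, for large $n$,

$$\mathbb E[\hat R^{2\beta};\ \hat R>R_0]\le Ce^{-n}.\tag{12}$$

### A.3 From scores to length

**Lemma 7.** *Let $Z_1,\dots,Z_N$ be i.i.d. from $P$. Suppose the pairs $(Z_i,\sigma_i)$ are exchangeable and the scores are almost surely distinct. Put $e_N=\mathbb E\min\{1,|\sigma_N/p(Z_N)-1|\}$. Then, for every $\eta>0$, the set (1) satisfies*

$$\mathbb E\lambda(\mathcal C\cap\{p\ge\eta\})\le V^*+\frac2\eta\big(e_N+N^{-1/2}\big).$$

*Proof.* Put $\xi_i=1/\max\{p(Z_i),\eta\}$ and $\hat\xi_i=1/\max\{\sigma_i,\eta\}$. Then $\mathbb E|\xi_i-\hat\xi_i|\le e_N/\eta$. Let $I$ index the $k=N-\lfloor\alpha N\rfloor$ largest scores. By exchangeability, the left side of the claim is at most $\mathbb E[\xi_N;N\in I]=N^{-1}\mathbb E\sum_{i\in I}\xi_i$.

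Let $J_0=\{i:Z_i\in A^*\}$, and add or delete indices to obtain a set $J$ of size $k$. The set $I$ minimizes the sum of $\hat\xi_i$ among sets of size $k$. Therefore

$$\sum_I\xi_i\le\sum_J\xi_i+2\sum_{i=1}^N|\xi_i-\hat\xi_i|,\qquad \sum_J\xi_i\le\sum_{J_0}\frac1{p(Z_i)}+\frac{\big||J_0|-k\big|}\eta.$$

The sum over $J_0$ has expectation $NV^*$, and $\mathbb E\big||J_0|-k\big|\le\sqrt N/2+1$. ∎

### A.4 Convergence of the scores

Write $P_N$ for the empirical measure. The first step below is a posterior analogue of the basic inequality for maximum likelihood over a convex class (van de Geer, 1996).

**Lemma 8.** *Let $p\in\mathcal M$ and $\varepsilon_0>0$. For large $N$, with probability at least $1-\exp(-N^{1/4})$,*

$$P_N\min\{1,|\hat p_N/p-1|\}\le\varepsilon_0\qquad\text{and}\qquad\|\hat p_N-p\|_1\le\varepsilon_0.$$

*Proof.* Fix $\varepsilon\in(0,1/2)$. Choose a mixture $q=\sum_{j\le K}w_jf_{\theta_j}$ with $w_j>0$, $\theta_j\in\operatorname{supp}H$ and $\|q-p\|_1\le\varepsilon^2/4$. Choose a compact set $W$ with $P(W^c)\le\varepsilon/2$, and put

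$$A=W\cap\{p>0,\ |q/p-1|\le\varepsilon/2\},\qquad\rho=1_A\,\hat p_N/q.$$

Markov's inequality gives $P(A)\ge1-\varepsilon$. On $A$, we have $p\le(1+\varepsilon)q$ and $q$ is bounded away from zero.

*Step 1: a deterministic inequality.* By stick-breaking (Sethuraman, 1994), $G=\sum_{j\le K}\pi_j\delta_{\theta_j'}+\pi_0G'$, where $G'\sim\Pi$ is independent of the other variables. With some prior probability $c_0>0$, the $\pi_j$ are so close to $w_j/2$, and the $\theta_j'$ so close to $\theta_j$, that

$$p_G\ge e^{-\varepsilon}(p_{G'}+q1_A)/2\quad\text{everywhere}.$$

This event does not involve $G'$. Restricting the integral for $m(D)$ to it and dividing by $m(D)$ gives

$$\mathbb E\Big[\prod_{i=1}^N\frac{p_G+q1_A}{2p_G}(z_i)\,\Big|\,D\Big]\le e^{\varepsilon N}/c_0.$$

Apply Jensen's inequality first to the logarithm and then to the convex function $v\mapsto\log(1+q/v)$. For every dataset, we obtain

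$$P_N\Big[1_A\log\frac{1+\rho}{2\rho}\Big]\le\varepsilon+\frac{\log(1/c_0)}N+P_N(A^c)\log2.\tag{13}$$

*Step 2: control of overfitting.* Let

$$\mathcal U=\{1_Af_\theta/q:\ |g|_*\le N,\ s\ge N^{-2/3}\}\cup\{0\}.$$

By Lemma 4(i) and Cauchy–Schwarz, $\rho$ is within $o(1)$ in sup norm of a mixture of members of $\mathcal U$, uniformly over datasets.

Each $u\in\mathcal U$ satisfies $0\le u\le CN^{2/3}$ and $Pu\le1+\varepsilon$, and hence $Pu^2\le CN^{2/3}$. By (6) and the derivative bounds, $\mathcal U$ has a sup-norm $C/N$-net of size $\exp(C\log^{d+1}N)$. Kernels with $s>N$ are covered by $0$.

Bernstein's inequality on this net has two consequences. First, $\sup_{\mathcal U}P_Nu\le1+3\varepsilon/2$ except with probability $e^{-cN^{1/3}}$. Second, the Rademacher average of $\mathcal U$ is $O(N^{-1/6}\log^{d+1}N)$.

Passing to mixtures does not change the Rademacher average. By the contraction inequality, composing with $v\mapsto\min(v,1)$ at most doubles it. Symmetrization and the bounded differences inequality therefore bound $(P_N-P)\min(u,1)$ uniformly over mixtures $u$. Together with Hoeffding's inequality for $A^c$, this gives, with the probability stated in the lemma,

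$$P_N\rho\le1+2\varepsilon,\qquad|(P_N-P)\min(\rho,1)|\le\varepsilon,\qquad P_N(A^c)\le2\varepsilon.\tag{14}$$

*Step 3: conclusion.* The function $\psi(v)=\log\frac{1+v}{2v}+\frac{v-1}2$ is convex, with $\psi(1)=\psi'(1)=0$ and $\psi''(1)>0$. Hence $\psi(v)\ge c\min(1,|v-1|)^2$.

By (13) and (14), $P_N[1_A\psi(\rho)]\le5\varepsilon$ for large $N$. Thus $P_N\min(1,|\rho-1|)\le C\sqrt\varepsilon$, with $C$ absolute. Since $|q/p-1|\le\varepsilon/2$ on $A$, the first quantity in the lemma is at most $C\sqrt\varepsilon$. By (14), we also have

$$1-\tfrac12\|\hat p_N-p\|_1=P\min(\hat p_N/p,1)\ge(1-\varepsilon)P\min(\rho,1)\ge1-C\sqrt\varepsilon.$$

Taking $\varepsilon$ small completes the proof. ∎

The next proof uses finite-mixture approximation as in Ghosal & van der Vaart (2001), and linear tests as in Giné & Nickl (2011).

**Lemma 9.** *There are $M=\log^{r_1}n$ and $\delta=n^{-1/2}\log^{r_2}n$, with $r_1,r_2\ge4$ depending only on $d$, for which the following holds. Put $W=\mathcal X\times[-2M,2M]$. Call $G$ good if $|p_G-p|\le\delta$ on $W$ and $p_G\le2/M$ off $W$. Then, uniformly over $\mathcal P(L,0)$, for large $n$ and $n'\in\{n-1,n\}$,*

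$$\mathbb E\,\Pi(G\text{ is not good}\mid Z_{1:n'})\le\exp(-\log^3n).$$

*Proof. Step 1: polynomial approximation.* For any sufficiently large $M$, each $f_\theta$ with $|g|_*\le M$ and $s\ge1/M$ is within $e^{-M}$, on $\mathcal X\times[-2M,2M]$, of a polynomial of degree at most $M^6$.

To see this, replace $g$ by a polynomial $\bar g$ of degree at most $2M$ with $\|g-\bar g\|_\infty\le Me^{-2M}$. This changes $f_\theta$ by at most $M^3e^{-2M}$. Now $v=(y-\bar g(x))^2/(2s^2)\le8M^4$. The first $k=\lceil64M^4\rceil$ Taylor terms of $e^{-v}$ have error at most $(ev/k)^k\le e^{-k}$, which proves the claim.

*Step 2: the marginal likelihood.* Put $M_0=\log^5n$, $\varepsilon=e^{-M_0}$ and $W_0=\mathcal X\times[-\log^2n,\log^2n]$. By (6), $p$ is uniformly within $\varepsilon$ of a finite mixture with atoms in the parameter set of condition 2. Apply Step 1 with $M_0$ to these atoms, and apply Carathéodory's theorem to the resulting polynomials. This gives a mixture $q=\sum_{j\le K}w_jf_{\theta_j}$ of $K\le CM_0^{6(d+1)}$ such atoms, with $w_j>0$ and $|q-p|\le3\varepsilon$ on $W_0$.

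Require the first $K$ atoms of $G$ to be within $\varepsilon$ of the $\theta_j$ in both coordinates. Require its first $K$ stick fractions to be within $\varepsilon/K^2$ of $w_j/\sum_{l\ge j}w_l$, so that its weights are within $\varepsilon/K$ of the $w_j$. A Beta$(1,a)$ law gives mass at least $cu^{\max(a,1)}$ to each subinterval of $[0,1]$ of length $u$. By (7), this event has prior probability at least $\exp(-CKM_0^{d+1})$.

On this event, $p_G\ge p-C\varepsilon\ge(1-1/n)p$ on $W_0$, because $p\ge e^{-C\log^4n}$ there. Hence, for a suitable $M=\log^{r_1}n$,

$$m(Z_{1:n'})\ge e^{-M}\prod_{i\le n'}p(Z_i)\tag{15}$$

on the event $\Omega_1$ that all observations lie in $W_0$. Gaussian tails give $\Pr(\Omega_1^c)\le ne^{-c\log^4n}$.

*Step 3: tests.* Let $\Theta=\{|g|_*\le M,\ s\ge1/M\}$ and $\mathcal S=\{G:\int_{\Theta^c}(1+s^{-1})\,dG\le1/n\}$. Markov's inequality gives $\Pi(\mathcal S^c)\le Cne^{-cM^2}$. For $G\in\mathcal S$, we have $p_G\le2/M$ off $W$. On $W$, Step 1 shows that $p_G-p$ is within $2/n$ of a polynomial $Q$ of degree at most $M^6$.

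Let $(Q_k)$ be an orthonormal basis of these polynomials in $L^2(\lambda|_W)$, extended by zero off $W$. Expansion in tensor Legendre polynomials and condition 1 give

$$\sup_W|Q|\le\sqrt L\,(M^6+1)^{d+1}\|Q\|_{L^2(\lambda|_W)}.$$

For large $n$, the number $J=M^{6(d+1)+1}$ bounds both this constant and the dimension. Thus $|Q_k|\le J$ and $\sup_W|Q|\le J^{3/2}\max_k|\langle Q,Q_k\rangle|$.

Set $\delta=J^4/\sqrt n$, and let $P_G$ be the probability measure $p_G\lambda$. If $G\in\mathcal S$ is not good, then

$$\max_k|P_GQ_k-PQ_k|\ge(\delta-2/n)J^{-3/2}-4\sqrt M/n\ge2\delta/J^2.$$

Let $\Omega_2=\{\max_k|P_{n'}Q_k-PQ_k|\le\delta/J^2\}$. Hoeffding's inequality bounds both $\Pr(\Omega_2^c)$ and, for such $G$, $P_G^{\otimes n'}(\Omega_2)$ by $2Je^{-J^2/4}$. By (15) and Fubini's theorem, the expectation in the lemma is at most

$$\Pr(\Omega_1^c)+\Pr(\Omega_2^c)+e^M\{\Pi(\mathcal S^c)+2Je^{-J^2/4}\}\le e^{-\log^3n}.\qquad∎$$

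## B Proofs of the Main Results

### Proof of Theorem 1

The lower bound follows from (4). The leave-one-out score of a candidate is $\hat p_n(z)$, and $\int\hat p_n\,d\lambda=1$. Hence (11) gives $\lambda(\mathcal C_n^{\rm loo})\le C_1\hat R^\beta$.

Put $\eta=(2C_1R_0^\beta)^{-1}$. When $\hat R\le R_0$, every accepted $z$ with $p(z)<\eta$ satisfies $\hat p_n(z)-p(z)\ge\eta$. With (12), this gives

$$\mathbb E\lambda(\mathcal C_n^{\rm loo}\cap\{p<\eta\})\le\eta^{-1}\mathbb E\|\hat p_n-p\|_1+Ce^{-n}.$$

On $\{p\ge\eta\}$, apply Lemmas 5 and 7. Since $Z_N$ is independent of $\hat p_n$, we have $e_N\le\mathbb E\|\hat p_n-p\|_1$. Adding the two bounds proves the theorem. ∎

### Proof of Theorem 2

*The RBF prior.* The process has the representation

$$g(x)=\tau e^{-|x|^2/(2\ell^2)}\sum_{k\in\mathbb N_0^d}\zeta_k\frac{(x/\ell)^k}{\sqrt{k!}},$$

with independent standard normal $\zeta_k$. Its paths are entire, and its support is $C(\mathcal X)$ by the Weierstrass theorem.

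We approximate $p$ by placing components at conditional quantiles, as in Norets (2010). Let $\phi_s$ be the $\mathcal N(0,s^2)$ density. Convolution in $y$ gives $p*\phi_s\to p$ in $L^1(\lambda)$ as $s\to0$.

Let $g_j(x)$ be the conditional quantile of order $(j-\frac12)/K$. For fixed $s$, the mixture $K^{-1}\sum_{j\le K}\phi_s(y-g_j(x))$ converges pointwise to $p*\phi_s$ as $K\to\infty$. By Scheffé's lemma, it converges in $L^1(\lambda)$. By Lusin's theorem, each $g_j$ agrees with a continuous function outside a set of arbitrarily small $P_X$-measure. Hence $p\in\mathcal M$.

*Part (a).* The leave-one-out claim follows from Theorem 1 and Lemma 8.

For the split set, write $\hat p$ for the fitted density and $k=n_{\rm cal}$. Compute $\hat R$ from the calibration sample $Z_1,\dots,Z_k$. The count leading to (11) shows that every accepted $z$ satisfies

$$\frac1{\hat p(z)}\le T:=\frac4{\alpha k}\sum_{j\le k}\frac{1\{|Y_j|\le\hat R\}}{\hat p(Z_j)}.$$

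Apply Lemma 6 to the training sample together with $Z_j$. By exchangeability, $\mathbb E[1\{|Y_j|\le R\}/\hat p(Z_j)]\le CR^\beta$ for each fixed $R\ge1$.

Let $\hat R_j\ge\hat R$ be computed with $|Y_j|$ replaced by $\infty$. It is independent of $(\hat p,Z_j)$. The argument for (12), with exponent $\alpha k/2-1$, gives $\mathbb E\hat R_j^\beta\le C$ for large $k$. Conditioning on $\hat R_j$ therefore shows that $\mathbb ET\le C$.

Lemma 4(ii) also gives $T\le Cn_{\rm tr}\hat R^\beta$, and $\hat R$ is independent of $\hat p$. Hence, for all $\eta,\varepsilon>0$,

$$\mathbb E\lambda(\mathcal C^{\rm split}\cap\{p<\eta\})\le\mathbb E\Big[T\int_{p<\eta}\hat p\,d\lambda\Big]\le C\{P(p<\eta)+\varepsilon\}+Cn_{\rm tr}\Pr(\|\hat p-p\|_1>\varepsilon).$$

The last term tends to zero by Lemma 8. Adding the bound of Lemma 7 gives $\limsup\Delta(\mathcal C^{\rm split})\le C\{P(p<\eta)+\varepsilon\}$. Now let $\eta,\varepsilon\to0$.

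*Part (b).* Write $\mathcal C=\mathcal C_n^{\rm in}$ and $\mathcal C_\eta=\mathcal C\cap\{p\ge\eta\}$. Exchangeability and the first bound of Lemma 8 give $e_N\to0$. By Lemma 7, $\limsup\mathbb E\lambda(\mathcal C_\eta)\le V^*$ for every $\eta>0$. Since $\lambda(B\cap\{p<\eta\})\to0$ as $\eta\to0$, we get $\limsup\mathbb E\lambda(\mathcal C\cap B)\le V^*$.

For the reverse inequality, validity and (4) give $\limsup\mathbb E\mathcal E(\mathcal C_\eta)\le P(p<\eta)$. For $u<t$,

$$P(\mathcal C\cap\{p<t\})\le P(p<\eta)+\frac u{t-u}\mathcal E(\mathcal C_\eta)+P(u<p<t).$$

Take expectations and let $n\to\infty$, then $\eta\to0$, then $u\uparrow t$. This shows that $\mathbb EP(\mathcal C\setminus B)\to0$. Applying (4) to $\mathcal C\cap B$ gives $\liminf\mathbb E\lambda(\mathcal C\cap B)\ge V^*$.

*The moment condition.* Fix $P_X$. Under $P^{(k)}$, let $Y$ be independent of $X$ and uniform on $[2^k,2^{k+1})$. Put $P=\sum_{k\ge1}w_kP^{(k)}$ with $w_k\propto e^{-\sqrt k}$. All moments of $\log(1+Y)$ are finite under $P$.

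A valid procedure has expected length at least $(1-\alpha)2^k$ under $P^{(k)}$. Since $P^{\otimes n}\ge w_k^n(P^{(k)})^{\otimes n}$, its expected length under $P$ is at least $(1-\alpha)2^kw_k^n$. This is unbounded in $k$. ∎

### Proof of Theorem 3

*Step 1: the oracle score.* Let $F$ be the distribution function of $p(Z)$. Each $p(x,\cdot)$ is analytic, is $L^2$-Lipschitz, and vanishes at infinity. Hence $F$ is continuous and $F(t)=\alpha$. Also $c\le t\le L$, because $\alpha\le2Rt+P(|Y|>R)$ for every $R$ and the tails are uniformly sub-Gaussian.

Let $0<v<v'$. The covariates at which $p(x,\cdot)$ exceeds $v'$ have probability at least $1-F(v')$. At each of them, $\{y:v<p(x,y)\le v'\}$ has length at least $(v'-v)/L^2$. Thus

$$F(v')-F(v)\ge(1-F(v'))\,v\,(v'-v)/L^2.$$

It follows that, uniformly over the class,

$$F(t+u)\ge\alpha+cu,\qquad F(t-u)\le\alpha-cu\qquad(0<u\le c).\tag{16}$$

*Step 2: all refitted scores are accurate.* Take $M,\delta,W$ from Lemma 9. Let $F_n$ be the empirical distribution function of the $p(Z_i)$. Let $\Omega$ be the event on which:

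- all $Z_i$ lie in $W$, $\hat R\le R_0$, and $\|F_n-F\|_\infty\le\delta$;
- $\Pi(G\text{ is not good}\mid D)\le e^{-\log^2n}$ for $D=Z_{1:n}$ and for each of its subsamples of size $n-1$.

Gaussian tails, (12), the Dvoretzky–Kiefer–Wolfowitz inequality and Lemma 9 give $\Pr(\Omega^c)\le n^{-10}$ for large $n$.

Work on $\Omega$. For any such $D$ and any candidate $z$ with $|y|\le N$,

$$\hat p_{(D,z)}(z')=\frac{\mathbb E[p_G(z')p_G(z)\mid D]}{\hat p_D(z)}.$$

Lemma 4 gives $\hat p_D(z)\ge cN^{-1-\beta}$ and $\mathbb E[\|p_G\|_\infty^4\mid D]\le\int s^{-4}d\hat G_D\le CN^2$. By Cauchy–Schwarz,

$$\frac{\mathbb E[\{p_G(z')+p(z')\}\,p_G(z);\ G\text{ not good}\mid D]}{\hat p_D(z)}\le CN^{2+\beta}e^{-(\log^2n)/2}\le\frac1n.$$

So each $\hat p_{(D,z)}$ is within $2\delta$ of $p$ on $W$ and is at most $3/M$ off $W$. The same argument without the factor $p_G(z)$ gives these bounds for $\hat p_n$. This covers all scores of both types.

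*Step 3: the upper bound.* On $\Omega$, a candidate outside $W$ has score at most $3/M$. For $|y|>N$, this follows from Lemma 4(ii). By (11), the candidate is rejected for large $n$. It also lies outside $A^*$, since $p\le1/M$ there.

For $z\in W$, the count in (1) lies between $nF_n(p(z)-4\delta)$ and $1+nF_n(p(z)+4\delta)$. By (16), $z$ is accepted if $p(z)\ge t+C\delta$ and rejected if $p(z)\le t-C\delta$. Condition 3 now gives, on $\Omega$,

$$\mathcal E(\mathcal C_n)\le C\delta\,\lambda(|p-t|\le C\delta)\le C\delta^{1+\gamma}.$$

For every sample, Lemma 4(ii) and (11) give $\lambda(\mathcal C_n)\le2\max(N,3C_1\hat R^\beta)$. Also $\mathcal E(\mathcal C_n)\le1+t\lambda(\mathcal C_n)$. By (12), the event $\Omega^c$ contributes $O(1/n)$ to $\mathbb E\mathcal E(\mathcal C_n)$.

By Lemma 5, the coverage is at most $1-\alpha+1/N$. Taking expectations in (4) gives $\Delta(\mathcal C_n)\le C\delta^{1+\gamma}$. This is the claimed bound, with $r=2r_2$.

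*Step 4: the lower bound.* Let $X$ be uniform and independent of $Y$. Take $Y\sim\mathcal N(0,1)$ under $P^{(0)}$ and $Y\sim\mathcal N(0,(1+n^{-1/2})^2)$ under $P^{(1)}$. Both laws belong to $\mathcal P(L,1)$ for $L\ge L_0(\alpha)$.

Let $z_\alpha$ be the standard normal quantile of order $1-\alpha/2$. Let $B$ be the product of $\mathcal X$ with the middle third of $[z_\alpha,z_\alpha(1+n^{-1/2})]$. Then $\lambda(B)\ge cn^{-1/2}$. The set $B$ lies outside the oracle set of $P^{(0)}$ and inside that of $P^{(1)}$. Under either law, $|p-t|\ge cn^{-1/2}$ on $B$.

The KL divergence between the two $n$-fold products is bounded, so every test between them has error probabilities summing to at least $c$. By validity and (4), the two excess lengths satisfy

$$\Delta_0+\Delta_1\ge\frac c{\sqrt n}\int_B\big\{\Pr\nolimits_0(z\in\mathcal C)+\Pr\nolimits_1(z\notin\mathcal C)\big\}\,d\lambda(z)\ge\frac cn.\qquad∎$$
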